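# Wigner–Dyson Statistics in the Ground State of the Large $N$ Infinite Range Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state of the large $N$ infinite range spin glass solves a semidefinite program, and on $n$ sites its spins span about $n^{2/5}$ dimensions. Hastings argued from a three spin example that the occupations of these dimensions repel each other despite the interaction. We prove that, for real Gaussian couplings at zero temperature, they have the spacing statistics of the Gaussian orthogonal ensemble (GOE). The empirical joint law of the ratios of any fixed number of consecutive spacings, taken over any fixed fraction of the spectrum, converges in probability to the GOE law. The same holds for the nonzero eigenvalues of the self-consistent excitation operator. The proof combines an exact formula for the law of the ground state, a deformation which moves a few levels while keeping self-consistency, and a theorem on log-gases which is uniform in the boundary conditions.

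## I. Introduction

Level statistics are well understood for a matrix that is drawn at random and then left alone. Much less is known when the matrix must first be adjusted to solve a self-consistency equation. The large $N$ infinite range spin glass is one of the simplest systems of this second kind.

Take $n$ unit vectors $\phi_i\in\mathbb R^N$ with energy $-\sum_{i,j}W_{ij}\,\phi_i\cdot\phi_j$. The matrix $W$ is symmetric with zero diagonal, and the $W_{ij}$, $i<j$, are independent $N(0,1/n)$ variables. For $N\ge n$, the Gram matrix $X$ of the ground state solves
$$\max\{\operatorname{Tr}WX:\ X\succeq0,\ X_{ii}=1\}.\tag{1}$$
This is also the standard semidefinite relaxation of the Sherrington–Kirkpatrick model.

Hastings [1] raised two questions about $X$. The first concerns its rank $k$, for which he predicted the order $n^{2/5}$. Aspelmeier and Moore [2] supported this numerically. Montanari and Sen [3] found the leading value of (1), and Bhardwaj and Narayanan [4] gave a polynomial lower bound on the rank for random graphs. Esfandiari and Hajiaghayi [5] recently proved that $k=(0.932\ldots+o(1))n^{2/5}$ and found the limiting density of the eigenvalues of $X$.

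The second question is whether these $k$ eigenvalues repel. Section V of [1] shows that, for three spins, two parameters must be tuned to make two of them coincide. We know of no result on their spacings for large $n$.

The central result of this paper is that the ratios of consecutive spacings, averaged over the spectrum, follow the GOE law. We prove the same for the excitation spectrum.

Theorems on a Wigner matrix plus an independent diagonal [6] do not apply here, because the Lagrange multipliers are functions of $W$. They fluctuate by $n^{-1/5}$, while the eigenvalues of $X/n$ are spaced by $n^{-4/5}$. The eigenvalues of $X$ also cannot be varied at fixed eigenvectors, since this changes the lengths of the spins. We therefore give the spins slightly random lengths, and show that a few levels can then be moved at almost no cost in probability beyond their Vandermonde factor.

Several ingredients come from earlier work. Our exact formula is a rigorous version of the Jacobian in Section IX of [1]; see [7] for rank formulas for uniformly random semidefinite programs. Conditioning on all but a block of levels is the strategy of [8]. The Gibbs description of the limit is from [9], and the use of convexity in the spacings is from [10]. Uniqueness theorems for such Gibbs states were recently proved in [11,12]. Step 3 of Section V is a variant of these, included in the form we need.

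The paper is organized as follows. Section II reviews the self-consistency equation, and Section III states the results. Section IV derives the exact distribution. Section V treats a log-gas between fixed charges, and Section VI reduces the spin glass to that problem. Section VII concludes. Two appendices contain the estimates used in Section VI.

A word on notation. Sites are $i,j$ and levels are $\mu,\nu$. We put $\kappa=n^{2/5}$. The symbol $\lesssim$ hides a constant, and $\tilde O$ hides a fixed power of $\log n$. An event is *overwhelming* if it fails with probability smaller than every power of $1/n$. A *frame* is a matrix with orthonormal columns, and $U_i$ is the $i$th row of $U$. We write $\Delta$ for the Vandermonde determinant, $A_{\rm off}$ for the off-diagonal part of $A$, and $A|_{\mathcal K}$ for the compression of $A$ to a subspace.

## II. Large $N$ and Self-consistency

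A feasible $X$ is optimal if and only if there is a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$ with
$$S=\Lambda-W\succeq0,\qquad SX=0.\tag{2}$$
Then $\lambda_i=S_{ii}=(WX)_{ii}$. The value of (1) is convex in $W$, hence differentiable almost everywhere, so $X$ and $S$ are almost surely unique.

Following [1], we speak of two sectors. The *lower sector* consists of the positive eigenvalues $x_1<\dots<x_k$ of $X$. The *upper sector* consists of the positive eigenvalues $s_1<\dots<s_{n-k}$ of $S$. At inverse temperature $\beta$, the self-consistent operator of [1] has $k$ eigenvalues $E_\mu$ that vanish as $\beta\to\infty$, and $\beta E_\mu\to1/x_\mu$.

The following estimates are proved in Appendix A. The bound on $k$ is weaker than that of [5] and arises in the proof of (b).

**Proposition 1.** With overwhelming probability, $\|W\|\le3$ and the following hold.

(a) $k=\tilde O(\kappa)$, $\kappa=\tilde O(k)$, and $\sum_i|\lambda_i-2|=\tilde O(n\kappa^{-1/2})$.

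(b) Every frame $U_0$ of the range of $X$ has $\|(W-2)U_0\|_F=\tilde O(1)$. It lies within Frobenius distance $\tilde O(1)$ of a matrix whose rows have length $\sqrt{k/n}$ and whose entries are at most $n^{-1/2}\log n$ in size.

## III. Level Repulsion

We measure spacings relative to their neighbours, as in [13], so that no unfolding is needed. Fix $q\ge2$ and a continuous function $F$ on the closed simplex of $q$ nonnegative numbers with sum one. For an increasing sequence $z$, put
$$F_\mu(z)=F\Big(\frac{z_{\mu+1}-z_\mu}{z_{\mu+q}-z_\mu},\dots,\frac{z_{\mu+q}-z_{\mu+q-1}}{z_{\mu+q}-z_\mu}\Big).$$
Let $\langle F\rangle$ be the limit, as the dimension grows, of the average of $F_\mu$ over the spectrum of a GOE matrix. Its existence is part of Theorem 4 below.

**Theorem 2.** Let $W$ be the real Gaussian matrix of Section I, and fix $0\le\alpha<\alpha'\le1$. As $n\to\infty$, in probability,
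$$\frac1{(\alpha'-\alpha)k}\sum_{\alpha k<\mu\le\alpha'k-q}F_\mu(x)\to\langle F\rangle,\tag{3}$$
$$\frac1{(\alpha'-\alpha)(n-k)}\sum_{\alpha(n-k)<\mu\le\alpha'(n-k)-q}F_\mu(s)\to\langle F\rangle.\tag{4}$$
The limit (3) also holds for the levels $1/x_\mu$, arranged in increasing order.

## IV. Exact Distribution of the Ground State

In this section we find the joint density of the eigenvalues and eigenvectors of both sectors.

Let $b_1,\dots,b_n$ be independent of each other and of $W$, with $\log b_i\sim N(0,\tau^2)$, and let $\pi(b)$ be their density. Put
$$L=\operatorname{diag}(\sqrt{b_i}),\qquad Z=LXL,\qquad T=L^{-1}SL^{-1}.$$
Thus $Z$ is the Gram matrix of the ground state spins stretched to lengths $\sqrt{b_i}$. Write $Z=UyU^{\rm T}$, where $y=\operatorname{diag}(y_1,\dots,y_k)$ and the columns of $U$ are labelled and signed at random. Regard $T$ as an operator on the orthogonal complement $U^\perp$ of the range of $U$. The matrices $L$ and $S$ are functions of $(U,y,T)$.

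**Lemma 3.** Almost surely $S$ has rank $n-k$, and $k(k+1)/2\le n$. With respect to Haar measure in $U$ and Lebesgue measure in $y>0$ and $T\succ0$, the density of $(U,y,T)$ is
$$c_k(U)\,|\Delta(y)|\,\pi(b)(\det L)^{n-1}e^{-n\|S_{\rm off}\|_F^2/4}\,J(y,T),\tag{5}$$
where
$$J=(\det T)^k\det\big[(T^{-1}\otimes y)|_{\mathcal K}\big]=(\det y)^{n-k}\det\big[(T\otimes y^{-1})|_{\mathcal K^\perp}\big].\tag{6}$$
Here $\mathcal K=\{dU:\ d\text{ diagonal},\ U^{\rm T}dU=0\}\subset U^\perp\otimes\mathbb R^k$ depends only on $U$ and has dimension at most $n$.

*Proof.* Consider the map $(Z,T)\mapsto(\operatorname{diag}Z,T_{\rm off})$ on positive semidefinite pairs with $ZT=0$. By (2) and uniqueness, almost every $(b,T_{\rm off})$ has exactly one preimage. Pairs with $Z-T$ singular form a set of lower dimension, so their image is null. This gives the rank of $S$.

Since $W=-LT_{\rm off}L$, the density of $(b,T_{\rm off})$ is proportional to the three factors in (5) that follow $|\Delta(y)|$. It remains to find the Jacobian.

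Use the eigenvectors of $Z$ and $T$ to split the symmetric matrices into lower, mixed and upper blocks. Let $t_\nu$ be the eigenvalues of $T$. A rotation in the plane of a lower eigenvector $\mu$ and an upper eigenvector $\nu$ changes the mixed entry of $Z$ at rate $y_\mu$, and that of $T$ at rate $-t_\nu$. Up to signs and constants, the derivative of the map is therefore $\Pi\mathbf y+(1-\Pi)\mathbf t$. Here $\Pi$ projects on diagonal matrices, and on the three blocks $\mathbf y=(1,y_\mu,0)$ and $\mathbf t=(0,t_\nu,1)$.

Replace the zero in $\mathbf t$ by $\epsilon$. The determinant becomes $\det\mathbf t\cdot\det(\Pi\mathbf y\mathbf t^{-1}\Pi)$, with $\det\mathbf t=\epsilon^{k(k+1)/2}(\det T)^k$. The second factor is the determinant of the form
$$d\mapsto\epsilon^{-1}\|U^{\rm T}dU\|_F^2+2\operatorname{Tr}(dZdT^{-1})$$
on diagonal matrices. As $\epsilon\to0$, the product vanishes unless $d\mapsto U^{\rm T}dU$ is onto, which forces $k(k+1)/2\le n$. In that case it tends to a function of $U$ times the first expression in (6). The second expression follows from Jacobi's identity for complementary minors. Diagonalizing $Z$ on its range gives $|\Delta(y)|$, and the area formula finishes the proof. ∎

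One consequence is that
$$\mathbb P(x_1\ge n^{-5})\to1.\tag{7}$$
To see this, take $\tau=\kappa^{-1/2}$ and work on the overwhelming event where $\|W\|\le3$ and $\max|\log b_i|\le\tau\log n$. Add the same $t\le n^{-3}$ to every $y_\mu$. This leaves $\Delta$ unchanged, increases $J$, and changes the other factors of (5) by $1+o(1)$. The shifts $t=jn^{-4}$, $0\le j<n$, send $\{\min y<n^{-4}\}$ to disjoint sets, so this event has probability $O(1/n)$. Finally, $\min y\le x_1\max b_i$.

## V. A Non-interacting Example

Here we consider levels that feel only their Vandermonde factor, a linear or quadratic potential, and some fixed charges. We show that their statistics do not depend on where the charges are.

**Theorem 4.** Let $z_1<\dots<z_K$ in an open interval $I$ have density proportional to
$$e^{-H(z)}=|\Delta(z)|\prod_i\Big(e^{-cz_i-az_i^2/2}\prod_j|z_i-\zeta_j|\Big).$$
Assume one of the following:

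- $I=\mathbb R$, $a>0$, and there are no $\zeta_j$. This is the GOE.
- $I$ is bounded, $a=0$, and the $\zeta_j$ are finitely many points outside $I$, including both endpoints.

There are numbers $\langle F\rangle$ and $\epsilon_K\to0$, depending only on $F$, such that
$$\mathbb E\Big|\frac1{K-q}\sum_{i=1}^{K-q}F_i(z)-\langle F\rangle\Big|\le\epsilon_K.$$

*Proof.* **Step 1: equilibrium positions.** Let $\xi$ minimize the convex function $H$. In sums over $j$ we include the fixed charges, with $z_j=\xi_j=\zeta_j$. Then
$$c+a\xi_i+\sum_{j\ne i}(\xi_j-\xi_i)^{-1}=0.\tag{8}$$
Put $h_i=\xi_{i+1}-\xi_i$. We claim that, for fixed $l$ and $M$ and uniformly as $\min(i,K-i)\to\infty$,
$$\frac{\xi_{i+l}-\xi_i}{h_i}\to l,\qquad \limsup h_i^2\Big(a+\sum_{j\ \rm far}(\xi_j-\xi_i)^{-2}\Big)\le\frac2M.\tag{9}$$
Here "far" means a fixed charge or a level with $|j-i|>M$.

Subtracting (8) at $i$ and $i+1$ gives
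$$ah_i^2+\sum_{j\ne i,i+1}\frac{h_i^2}{(\xi_j-\xi_i)(\xi_j-\xi_{i+1})}=2.$$
All terms are nonnegative. So adjacent spacings are within a factor $3$ of each other, and $A_i=a+\sum_{j\ne i}(\xi_j-\xi_i)^{-2}$ is at most $9/h_i^2$.

Rescale so that $\xi_i=0$ and $h_i=1$. The function $\mathcal F(z)=c+az+\sum_j(\xi_j-z)^{-1}$ then equals
$$-\frac1z+az+\sum_{j\ne i}\Big(\frac1{\xi_j-z}-\frac1{\xi_j}\Big).$$
Along a subsequence it converges locally uniformly to a function of the same form, with some $a_\infty\ge0$ in place of $a$. The poles of the limit are the limits of the $\xi_{i+l}$, and they tend to $\pm\infty$ because $\sum\xi_j^{-2}\le9$.

By (8), the Laurent series of the limit has no constant term at any pole. Hence $\mathcal R=\mathcal F'-\mathcal F^2$ is entire. Its value at a pole is three times the derivative of the regular part, which is positive.

Since $\mathcal F$ preserves the upper half plane, $|\mathcal R(z)|\lesssim(1+|z|)^4/|\operatorname{Im}z|^2$. The maximum principle for $(z^2-r^2)^2\mathcal R(z)$ on $|z|\le r$ shows that $\mathcal R$ is a polynomial of degree at most two. Along the imaginary axis one finds that its $z^2$ coefficient is $-a_\infty^2$. As $\mathcal R$ is positive at points tending to both $+\infty$ and $-\infty$, it is a positive constant.

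Solving $\mathcal F'=\mathcal F^2+\mathcal R$ gives $\mathcal F=-\pi\cot\pi z$. Thus $\xi_{i+l}\to l$ and $A_i\to\pi^2/3=\sum_{l\ne0}l^{-2}$, which proves (9).

**Step 2: a stationary limit.** Put $r_{ij}=(z_j-z_i)/(\xi_j-\xi_i)$ and $\psi(r)=r+1/r-2$. By (8),
$$\partial_iH=a(z_i-\xi_i)+\sum_{j\ne i}\frac{1/r_{ij}-1}{\xi_j-\xi_i}.$$
The density vanishes on the boundary, so $\mathbb E\sum_i(z_i-\xi_i)\partial_iH=K$. This reads
$$\mathbb E\Big[\sum_{\rm pairs}\psi(r_{ij})+a\sum_i(z_i-\xi_i)^2\Big]=K.\tag{10}$$

Take any sequence of these ensembles with $K\to\infty$, and choose $i$ uniformly. Define $Y_0=0$ and $Y_{l+1}-Y_l=r_{i+l,i+l+1}$. By (10) the increments are tight in $(0,\infty)$. By (9) and Fatou's lemma, any limit has stationary increments and satisfies
$$\sum_{l\ge1}\mathbb E\,\psi(Y_l/l)<\infty.\tag{11}$$

Now integrate $h_i\partial_i$ by parts against a smooth compactly supported function of finitely many increments. We have $|1/r-1|\le\psi(r)+\sqrt{\psi(r)}$. So by (9), (10) and Cauchy–Schwarz, the far terms of $h_i\partial_iH$, together with the term in $a$, have mean size $O(M^{-1/2})$. The identity therefore passes to the limit, with $h_i\partial_iH$ replaced by
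$$\sum_{l\ne0}\Big(\frac1{Y_l-Y_0}-\frac1l\Big).$$
This series converges absolutely by (11).

Consequently, given the $Y_l$ with $l\notin(0,m)$, the points $Y_1,\dots,Y_{m-1}$ have density proportional to
$$|\Delta|\prod_{0<i<m}\exp\int^{Y_i}\Phi,\qquad \Phi(u)=\lim_{M\to\infty}\sum_{|l|\le M,\ l\notin(0,m)}\frac1{u-Y_l}.\tag{12}$$

**Step 3: uniqueness.** Let $Y$ and $Y'$ be independent processes with stationary increments, both satisfying (11) and (12). We show that $\mathbb EF_0(Y)=\mathbb EF_0(Y')$.

Put $\psi_l=\mathbb E\psi(Y_l/l)+\mathbb E\psi(Y'_l/l)$, and let $m\to\infty$ along a sequence with $m\psi_m\to0$. Divide $Y$ by $\varrho=Y_m/m$, and rescale $Y'$ likewise, so that both blocks fill $[0,m]$. We mark rescaled quantities with a hat.

Consider the event that, for both processes, $|\varrho-1|\le m^{-1/2}$ and
$$\sum_{l\ge1}\Big[\psi(-Y_{-l}/l)+\psi\big((Y_{m+l}-Y_m)/l\big)\Big]\le A.$$
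It depends only on the exterior points, and has probability $1-O(1/A)-o(1)$. On this event,
$$|\hat\Phi(u)-\hat\Phi'(u)|\le C_A\big(u^{-1/2}+(m-u)^{-1/2}\big).\tag{13}$$
Indeed, replacing $-Y_{-l}$ by $l$ changes $\hat\Phi$ by at most
$$C_A\sum_l\frac{|-Y_{-l}/l-1|}{u+l}\le C_Au^{-1/2},$$
and similarly on the right. Apart from the two endpoint terms, what remains is
$$\sum_{l\ge1}\big[(u+l/\varrho)^{-1}-(m-u+l/\varrho)^{-1}\big].$$
Its derivative in $\varrho$ is $O(\sqrt{m/u}+\sqrt{m/(m-u)})$, as one sees by splitting the sum at $l=m$. So we may set $\varrho=1$, and (13) follows.

The sum of the two relative entropies between the rescaled conditional laws is the conditional mean of $\sum_i\int_{\hat Y'_i}^{\hat Y_i}(\hat\Phi-\hat\Phi')$. Use (13) and $|\sqrt r-1|\le\sqrt{\psi(r)}$. The expectation on our event is at most
$$C_A\Big(\sum_{l\le m}\sqrt{l\psi_l}+m^{3/2}\sqrt{\psi_m}\Big)=o(m).$$

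We now use a transport inequality of the type in [14]. Let $e^{-H}$ be one of the two conditional densities, and let $\mathcal T$ be the increasing triangular map from it to the other. From $\log\det D\mathcal T\le\operatorname{div}(\mathcal Tz-z)$ and integration by parts, the relative entropy is at least
$$\mathbb E\big[H(\mathcal Tz)-H(z)-\nabla H(z)\cdot(\mathcal Tz-z)\big].$$
Here $H$ is minus the sum of the logarithms of the $m$ spacings, plus a convex function. So the last expression is at least $\mathbb E\sum(r-1-\log r)$, summed over the ratios $r$ of corresponding spacings.

At a uniformly chosen index these ratios thus tend to $1$ in probability. Letting $m\to\infty$ and then $A\to\infty$ gives $\mathbb EF_0(Y)=\mathbb EF_0(Y')$. Call this common value $\langle F\rangle$.

**Step 4.** The ergodic average of $F_l(Y)$ is unchanged by shifts and by moving finitely many points. Conditioning on an event defined by it therefore preserves stationarity, (11) and (12). By Step 3, the average equals $\langle F\rangle$ almost surely.

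So, for every subsequential limit, $m^{-1}\sum_{l<m}F_l(Y)\to\langle F\rangle$ in $L^1$. The average over $K$ levels differs by $O(m/K)$ from the mean of such $m$-term averages. Since the sequence of ensembles was arbitrary, the theorem follows. ∎

## VI. Level Statistics for the Large $N$ Infinite Range Model

We now prove Theorem 2. Fix a large $K$, and cut the levels into consecutive *blocks* of $K+2$. We will show that, in most blocks, the $K$ interior levels are conditionally distributed almost as in Theorem 4. The upper sector is the easier case, and we treat it first.

### A. Upper Sector

Condition on $Z$, for any fixed $\tau$. By Lemma 3, the density of $S$ is proportional to $e^{-n\|S_{\rm off}\|_F^2/4}$ times the determinant of a fixed compression of $S\otimes1_k$.

Condition also on the eigenvectors $v_\nu$ of $S$. The eigenvalues then have density $|\Delta(s)|f(s)$, where
$$\partial_\nu\log f=-\frac n2s_\nu+\frac n2\sum_i\lambda_iv_\nu(i)^2+O(k/s_\nu).\tag{14}$$
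The last term comes from the determinant. It is bounded in this way because $s_\nu v_\nu v_\nu^{\rm T}\otimes1_k$ has rank $k$ and is dominated by $S\otimes1_k$.

By Proposition 1(a), $\Lambda-2$ has trace norm $\tilde O(n\kappa^{-1/2})$. So the empirical law of $S$ tends to the semicircle on $[0,4]$. Fix $\delta>0$. With high probability, all but a fraction $O(\delta)$ of the blocks have three properties:

- they lie in $[\delta,5]$;
- they have length at most $K/(\delta n)$;
- each of their eigenvectors has $\sum_i|\lambda_i-2|v_\nu(i)^2\le\kappa^{-1/4}$.

Move the interior levels of such a block anywhere between its endpoints. Each $\lambda_i$ changes by $O(1/n)$, so (14) equals a common constant plus $o(n)$. Hence, on the whole range of these levels, $f$ is a constant times $e^{-c\sum s_\nu+o(1)}$.

This last property depends only on the conditioning and on the other levels. When it holds, Theorem 4 applies up to $o(1)$ in total variation. Letting $n\to\infty$, $\delta\to0$ and $K\to\infty$ proves (4).

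### B. Lower Sector

Changing $y$ changes the lengths $b_i$, and so changes the kernel $L^{-1}U$ of $S$. Holding $T$ fixed would alter the Gaussian factor in (5) too much. Instead we hold fixed the compression of $S$ to $U^\perp$. Put
$$P=UU^{\rm T},\qquad R=(1-P)S(1-P),\qquad N=U^{\rm T}L^{-1}U,\qquad \omega=(k,U,R).$$
We have $R=CTC$, where $C=L|_{U^\perp}$ has determinant $\det L\det N$. So, given $\omega$, the labelled levels have density proportional to $|\Delta(y)|f(y)$, with
$$f=\pi(b)(\det L)^{k-2}(\det N)^{-(n-k+1)}e^{-n\|S_{\rm off}\|_F^2/4}J.\tag{15}$$

**Proposition 5.** Let $\gamma=1/50$ and $0<g\le n^\gamma/\kappa$, and take $\tau=g\kappa^{1/2}n^{-2\gamma}$. Number the $y_\mu$ in increasing order. There is a random set of *bad* indices, of expected size $\tilde O(\kappa n^{-\gamma})$, such that the remaining *good* indices satisfy the following.

(i) $|\log(y_\mu/x_\mu)|\le gn^{-\gamma}$.

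(ii) Changing at most $K$ good levels by amounts $|t_\mu|\le gn^\gamma y_\mu$, at fixed $\omega$, changes $\log f$ by $\sum c_\mu t_\mu+O(n^{-\gamma})$. Here $c_\mu=\partial_\mu\log f$.

*Proof.* We first define the quantities that control the second variation of $\log f$.

Let $Q$ be the orthogonal projection on $(T\otimes y^{-1})^{1/2}\mathcal K^\perp$. Put
$$q_\mu=\operatorname{Tr}\big[(1-Q)(1\otimes e_\mu e_\mu^{\rm T})\big],\qquad \chi=\nabla_T\log J=T^{-1/2}(\operatorname{Tr}_{\mathbb R^k}Q)\,T^{-1/2}.$$
Then $\sum q_\mu\le n$ and $0\preceq\chi\preceq kT^{-1}$. Next put
$$D=\Lambda+3,\qquad D_i=\lambda_i+3,\qquad \Xi=D^{-1}SWU,$$
$$G=1-UN^{-1}U^{\rm T}L^{-1},\qquad \chi_i=(G\chi G^{\rm T})_{ii},$$
$$w_i=\tau^{-2}+k+nD_i^2P_{ii}+n|\Xi_i|^2+D_i\chi_i.$$
Finally, put $\sigma_{i\mu}^2=y_\mu U_{i\mu}^2/b_i$, so that $\sum_\mu\sigma_{i\mu}^2=1$, and
$$m_\mu=q_\mu+\sum_iw_i\sigma_{i\mu}^4.$$

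Appendix B proves two facts, both when $\max|\log b_i|\le1/10$.

First, suppose $\|W\|\le3$, and multiply at most $K$ levels by factors $1+\theta_\mu$. Then
$$\delta\log f=(\text{linear in }\theta)+O\Big(K\sum_\mu m_\mu\theta_\mu^2\Big),\tag{16}$$
provided that $\max|\theta_\mu|$ and this error term are small.

Second,
$$\mathbb E[D_i\chi_i\mid Z]\lesssim n\,\mathbb E\big[D_i^2P_{ii}+|(WU)_i|^2+\|W\|^2P_{ii}\ \big|\ Z\big].\tag{17}$$

Declare every index bad unless Proposition 1 holds and $\max|\log b_i|\le\tau\log n$. Note that $\tau\le\kappa^{-1/2}$. The frame
$$U_0=L^{-1}U(U^{\rm T}L^{-2}U)^{-1/2}$$
spans the range of $X$. Its row lengths are comparable to those of $U$, and $\|U-U_0\|_F^2=\tilde O(k\tau^2)=\tilde O(1)$.

We have $\lambda_i(U_0)_i=(WU_0)_i$ and
$$\Xi=D^{-1}S(W-2)U+2D^{-1}S(U-U_0),\qquad\|D^{-1}S\|\le2.$$
Proposition 1(b) now gives
$$D_i^2P_{ii}+|(WU)_i|^2+|\Xi_i|^2\lesssim k/n+\epsilon_i,\qquad\sum_i\epsilon_i=\tilde O(1).\tag{18}$$

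Since $\sum y_\mu\le2n$, at most $2\kappa n^{-\gamma}$ levels exceed $y_*=n^{1+\gamma}/\kappa$. Declare these bad, and let $\iota_i=\sum\sigma_{i\mu}^4\le1$, summed over the others.

Write $U=U^\flat+E$, where the entries of $U^\flat$ are at most $n^{-1/2}\log n$ and $\|E\|_F=\tilde O(1)$. As $\sigma_{i\mu}^2\le1$,
$$\sigma_{i\mu}^4\lesssim y_\mu^2(U^\flat_{i\mu})^4+y_\mu E_{i\mu}^2,\qquad\text{so}\qquad\sum_i\iota_i=\tilde O(y_*).$$

The $\iota_i$ are functions of $Z$, so (17) applies to $\sum_i\iota_iD_i\chi_i$. On its right side the failure of Proposition 1 contributes negligibly, because $\lambda_i\le\sum_j|W_{ij}|$. With (18), on the retained event,
$$\mathbb E\sum_{y_\mu\le y_*}m_\mu=\tilde O\big(n+(\tau^{-2}+\kappa)y_*\big)=\tilde O\big(n^{1+5\gamma}g^{-2}\kappa^{-2}\big).$$
Declare $\mu$ bad if $m_\mu>g^{-2}n^{-3\gamma}$. The expected number of such indices is $\tilde O(n^{1/5+8\gamma})$, which is at most $\kappa n^{-\gamma}$ for large $n$. Now (16) gives (ii).

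For (i), let $U_1$ be the eigenframe of $X$. The $y_\mu$ are the eigenvalues of $x^{1/2}U_1^{\rm T}L^2U_1x^{1/2}$. By Lidskii's multiplicative inequality [15, §III.4], the vector $(\log y_\mu-\log x_\mu)$ is majorized by the logarithms of the eigenvalues of $U_1^{\rm T}L^2U_1$. Hence
$$\sum_\mu\log^2(y_\mu/x_\mu)\lesssim\|U_1^{\rm T}(L^2-1)U_1\|_F^2.$$
The mean of the right side over $b$ is $O(\tau^2\sum_i|(U_1)_i|^4+k\tau^4)$, which is $\tilde O(\tau^2)$ by Proposition 1(b). So (i) fails for an expected $\tilde O(\kappa n^{-2\gamma})$ indices, and we declare them bad. ∎

### C. Level to Level Fluctuations in the Slopes

The slopes $c_\mu$ depend on the eigenvectors, whereas Theorem 4 needs a single slope for the whole block. We show here that neighbouring slopes almost agree. Along the way we rule out very small spacings.

Put $\Gamma=e^{(\log\log n)^2}$ and $\Gamma_1=e^{(\log\log n)^5}$. Work on the event $\Omega$ that Proposition 1 holds and $x_1\ge n^{-5}$. Call a set *negligible* if its expected size on $\Omega$ is $\tilde O(\kappa/\Gamma)$. A union of $\tilde O(1)$ negligible sets is negligible, and has $o(k)$ elements in probability.

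We use Proposition 5 at every scale $g$ that is a power of two between $e^{-\log^3n}$ and $n^\gamma/\kappa$. Define
$$d_{\mu\nu}=|x_\nu-x_\mu|/x_\mu,\qquad\mathcal N_\mu(r)=\sum_{\nu\ne\mu}\min(1,r/d_{\mu\nu}),$$
and define $d^y$ and $\mathcal N^y$ in the same way from $y$.

At each scale, enlarge the bad set by every $\mu$ for which some interval $[\mu-j,\mu+j]$ contains more than $(2j+1)/10$ bad indices. By the Hardy–Littlewood maximal inequality, this multiplies its size by at most a constant.

If $\mu$ is still good, then on either side of it, for every $j$, some index at distance between $j/2$ and $j$ satisfies (i). Both sequences are increasing, so
$$\mathcal N^y_\mu(r)\asymp\mathcal N_\mu(r)\qquad(r\ge gn^{-\gamma}).\tag{19}$$

We will use one elementary fact three times. If a bijection of the labelled levels has Jacobian at least $1/2$, then the density at the image, divided by the density at the original point, has mean at most $2$.

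**No isolated clusters.** Take the scale $g=r$, and let $p_\mu(\theta)$ be this ratio of densities for $y_\mu\mapsto(1+\theta)y_\mu$. By Markov's inequality, outside a negligible set the average of $p_\mu(\theta)+p_\mu(-\theta)$ over $\theta\in[r,2r]$ is at most $\Gamma$. For good $\mu$ the slope cancels in the product:
$$p_\mu(\theta)p_\mu(-\theta)=(1+o(1))\prod_{\nu\ne\mu}\big|1-\theta^2/(d^y_{\mu\nu})^2\big|.$$
The average of $\log|1-\theta^2/d^2|$ is at least $2\log_+(r/d)-C\min(1,r/d)$.

Let $n'$ count the $\nu$ with $d^y_{\mu\nu}\le r/\Gamma^2$. Jensen's inequality gives
$$4n'\log\Gamma\le C\mathcal N_\mu^y(r)+2\log\Gamma+1.$$
As $n'$ is an integer, $n'\lesssim\mathcal N^y_\mu(r)/\log\Gamma$. Also $\mathcal N^y_\mu(r/\Gamma^4)\le n'+\mathcal N^y_\mu(r)/\Gamma^2$. By (19), outside a negligible set,
$$\mathcal N_\mu(r/\Gamma^4)\le\tfrac12\mathcal N_\mu(r)\qquad(e^{-\log^3n}\le r\le n^\gamma/\kappa).\tag{20}$$

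Let $d_\mu=\min_\nu d_{\mu\nu}$. Since $\mathcal N_\mu(d_\mu)\ge1$ and $\mathcal N_\mu\le n$, iterating (20) gives $d_\mu\ge e^{-\log^2n}$.

**Regular blocks.** Say that a block spanning the interval $I$ has *class* $(\ell,g)$ if $\ell$ and $g$ are powers of two, its lowest level lies in $[\ell,2\ell)$, and $g\ell\le|I|<2g\ell$.

Discard the blocks that contain an index exceptional at any scale. Discard also those with $g>n^{\gamma/2}/\kappa$; there are $\tilde O(\kappa n^{-\gamma/2})$ of these, because $x_k/x_1\le n^6$. The remaining blocks fall into $\tilde O(1)$ classes.

Their intervals are disjoint subsets of $[0,n]$, of length at least $e^{-2\log^2n}$. Hence, for each $\nu$,
$$\sum_I\min\big(1,|I|/\operatorname{dist}(x_\nu,I)\big)=\tilde O(1).$$
Sum over $\nu$ and discard another negligible set of blocks. Every index $\mu$ in a remaining block then satisfies
$$\mathcal N_\mu(g)\lesssim\Gamma,\qquad d_\mu\ge g/\Gamma_1,\qquad\mathcal N_\mu(gn^{\gamma/2})\ge\Gamma_1^{10}.\tag{21}$$
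The second bound follows from the first and (20). The third follows from $d_\mu\le2g$ and (20). Call these blocks *regular*.

**Slopes.** Fix a class $(\ell,g)$, and use the levels $y$ at scale $g$. By (i) and (19), the first two bounds in (21) hold for $y$ up to constants. With probability $1-O(n^{-5})$, no move of either of the following kinds raises the density by a factor $n^{10}$.

The first move multiplies one level by $1\pm g/(10\Gamma_1)$. For $\mu$ in a regular block, it changes $\log|\Delta|$ by $O(\Gamma)$. So (ii) gives
$$|c_\mu|\le\Gamma_1^2/(\ell g).\tag{22}$$

The second move exchanges the values of two levels at fixed $\omega$. It preserves $|\Delta|$. So for good $\mu,\nu$ with $d^y_{\mu\nu}\le gn^\gamma/2$,
$$(c_\mu-c_\nu)(y_\mu-y_\nu)\ge-11\log n.\tag{23}$$
Thus the slopes are bounded and almost increasing.

Put $u=1/(\ell g\Gamma)$. Call a regular block of this class *tilted* if its slopes spread over more than $3u$. There is then a multiple $v$ of $u$ such that one of its slopes is at least $v+u$ and another is at most $v-u$. By (22), there are $O(\Gamma\Gamma_1^2)$ possible values of $v$.

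Two tilted blocks with the same $v$ cannot be at a distance between $\Gamma^2\ell g$ and $n^\gamma\ell g/4$. Otherwise the large slope in the left block and the small slope in the right block would violate (23). Hence an interval of length $n^{\gamma/2}\ell g$ meets at most $\Gamma_1^3$ tilted blocks.

Choose one index $\mu$ from each tilted block. Exchanging the order of summation gives
$$\sum_\mu\mathcal N_\mu(gn^{\gamma/2})=\tilde O(k\Gamma_1^3).$$
By (21), each term is at least $\Gamma_1^{10}$. So the tilted blocks are negligible.

### D. Results

Fix a block of indices and a class $(\ell,g)$, and use the levels $y$ at scale $g$. Condition on $\omega$, on the order of the labels, and on all levels except the $K$ interior ones. Let $\mathcal A$ be the event that both of the following hold:

- the position and length of the $y$-block are within a factor $4$ of $\ell$ and $g\ell$;
- on the whole range of the interior levels, $f$ is a constant times $\exp(-c\sum y_\mu+O(1/\Gamma))$ for some $c$.

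This event is determined by the conditioning. By (ii), it occurs whenever the block is regular, untilted, and of class $(\ell,g)$.

On $\mathcal A$, the conditional law is within $o(1)$ in total variation of an ensemble of Theorem 4, with the other levels as fixed charges. So the average of $F_\mu(y)$ over the block differs from $\langle F\rangle$ by at most $\epsilon_K+o(1)$ in conditional mean.

In a regular block, (i) and (21) show that corresponding spacings of $x$ and $y$ have ratio $1+o(1)$. We may therefore replace $y$ by $x$.

It remains to sum over classes. Unless one of its endpoints is bad at some scale, a block satisfies $\mathcal A$ for only a bounded number of classes, by (i). Since $k$ is part of $\omega$,
$$\mathbb E\Big[1_\Omega\,\frac Kk\sum_{\rm blocks}\big|\text{block average of }F_\mu(x)-\langle F\rangle\big|\Big]\le C\epsilon_K+o(1).$$
Only a fraction $O(q/K)$ of the terms in (3) are left out of the block averages. Letting $n\to\infty$ and then $K\to\infty$ proves (3).

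Regular blocks have relative length $o(1)$. The map $x\mapsto1/x$ therefore reverses their spacings and otherwise changes the ratios by $o(1)$. The GOE is symmetric under reversal, so the last assertion of Theorem 2 follows. ∎

## VII. Conclusion

The level repulsion seen in [1] for three spins persists in the thermodynamic limit, and the spacing ratios in both sectors follow the GOE law. The reason is a separation of scales. Apart from the Vandermonde factor, our bound on the typical curvature of the log-density in $\log x_\mu$ is roughly $n/k$, while the relative spacing is $1/k$. The interaction is thus invisible between neighbouring levels when $k\gg n^{1/3}$, and the true rank $n^{2/5}$ satisfies this.

The theorem concerns averages over a positive fraction of the levels, with spacings normalized by their neighbours. It does not give the statistics at a prescribed index, at the spectral edges, or among the lowest excitations. We expect the method to give unitary and symplectic statistics for the complex and quaternionic models of [1], but we have not proved this. Positive temperature and non-Gaussian couplings are also open.

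## Appendix A: Proof of Proposition 1

All statements below hold with overwhelming probability. Adding an independent diagonal of norm at most $n^{-1/2}\log n$ turns $W$ into a GOE matrix $\hat W$. We use eigenvalue rigidity [16]: the $j$th largest eigenvalue of $\hat W$ is within $n^{-0.6}$ of its classical location, which is $2-\Theta((j/n)^{2/3})$.

**1. The multipliers.** Let $Y$ be the frame of the top $m=\lceil\kappa\rceil$ eigenvectors of $\hat W$. It is Haar distributed, so $|Y_i|^2=(m/n)(1+\tilde O(\kappa^{-1/2}))$. Also $\|(W-2)Y\|=\tilde O(1/\kappa)$.

Let $\bar\lambda$ be the mean of the $\lambda_i$, so that $\bar\lambda=\operatorname{Tr}WX/n\le2+\tilde O(1/\kappa)$. Put
$$\varsigma^2=\frac1n\sum_i\frac{(\lambda_i-2)^2}{\lambda_i+3}.$$
By Cauchy–Schwarz, $\sum|\lambda_i-2|\le3n\varsigma$. Hence
$$m^{-1}\operatorname{Tr}Y^{\rm T}SY=\bar\lambda-2+\tilde O(\varsigma\kappa^{-1/2}+\kappa^{-1}).$$
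Since $0\preceq S\preceq D=\Lambda+3$, we have $S\succeq SD^{-1}S$. So the left side is at least $\varsigma^2/4-\tilde O(\kappa^{-2})$. Therefore
$$\varsigma^2=\tilde O(1/\kappa),\qquad|\bar\lambda-2|=\tilde O(1/\kappa).\tag{24}$$

**2. A Gaussian comparison.** Let $\rho\succeq0$ be a fixed diagonal $k\times k$ matrix, and let $B$ be an $n\times k$ matrix of independent $N(0,1/n)$ entries. For frames $U,U'$,
$$\|U\rho U^{\rm T}-U'\rho U'^{\rm T}\|_F^2\le2\sum_\mu\rho_\mu^2\big(1-(U^{\rm T}U')_{\mu\mu}^2\big)\le2\|(U-U')\rho\|_F^2.$$
The Sudakov–Fernique inequality [17, Theorem 2.2.3] gives, for any set of frames and any continuous function $\Psi$,
$$\mathbb E\sup_U\big[\operatorname{Tr}(U^{\rm T}WU\rho)+\Psi(U)\big]\le\mathbb E\sup_U\big[2\operatorname{Tr}(B^{\rm T}U\rho)+\Psi(U)\big].\tag{25}$$
The supremum on the left has Gaussian concentration with variance at most $2\operatorname{Tr}\rho^2/n$.

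We first use this in the manner of [4]. Take $\Psi=0$, $\operatorname{Tr}\rho=1$, and the frames with $n|\rho^{1/2}U_i|^2\le1+1/n$ for all $i$. With $\eta$ a standard Gaussian vector, the right side of (25) is at most
$$2(1+1/n)\,\mathbb E|\rho^{1/2}\eta|\le2-c\operatorname{Tr}\rho^2+2/n.$$
The last step uses $2-2\mathbb E|\rho^{1/2}\eta|=\mathbb E(|\rho^{1/2}\eta|-1)^2$ and the equivalence of the $L^1$ and $L^2$ norms of $\eta^{\rm T}\rho\eta-1$.

Since $k\le\sqrt{2n}$, an $n^{-2}$-net of possible $\rho$ has size $e^{O(\sqrt n\log n)}$. A union bound gives
$$\bar\lambda\le2-c\operatorname{Tr}(X/n)^2+O(n^{-1/2}\log n).$$
With (24), this yields $\operatorname{Tr}(X/n)^2=\tilde O(1/\kappa)$. Hence $\kappa=\tilde O(k)$.

**3. Every $\lambda_i$ is at least $6/5$.** Remove site $i$. Let $W',X',S',\phi'_j$ describe the smaller system, to which parts 1 and 2 apply. Let $w$ be the independent vector of couplings to site $i$. Restricting $X$ to the other sites shows that the two optimal values of (1) differ by at most $2\lambda_i$.

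For a lower bound on this difference, put $h=\sum_jw_j\phi_j'$ and $\phi_i=h/|h|$. Let $\phi_j$ be the unit vector along $\phi'_j+w_j\phi_i/2$. By part 2 and Gaussian concentration of quadratic forms, $|h|^2=1+o(1)$.

Write $\phi_j=\phi'_j+w_j\phi_i/2+e_j$, so that $|e_j|\lesssim|w_j||\phi_j'\cdot\phi_i|+w_j^2$. We have
$$\sum_j(\phi_j'\cdot\phi_i)^2\le\|X'\|=\tilde O(n\kappa^{-1/2}),\qquad w_j^2=\tilde O(1/n).$$
With (24), this gives $\sum_j(\lambda_j'+3)|e_j|^2=o(1)$.

The old bonds therefore lose $w^{\rm T}S'w/4+o(1)=1/2+o(1)$. The new bonds gain $2|h|+|w|^2+o(1)=3+o(1)$. So $2\lambda_i\ge5/2-o(1)$.

**4. The frames.** For $n^{1/3}\le k\le\sqrt{2n}$, let $d(U)$ be the Frobenius distance from $U$ to the set of matrices described in Proposition 1(b). Normalizing the rows of $B$ shows that $\mathbb E\,d(B)^2=O(1)$. Also
$$2\operatorname{Tr}B^{\rm T}U=\|B\|_F^2+k-\|U-B\|_F^2\le\|B\|_F^2+k-0.99\,d(U)^2+Cd(B)^2.$$
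Apply (25) with $\rho=1$ and $\Psi=0.99\,d^2$. For all these $k$ and all frames,
$$\operatorname{Tr}U^{\rm T}(2-W)U\ge0.99\,d(U)^2-C.\tag{26}$$

Now let $U$ span the range of $X$, and put $e_i=|U_i|-\sqrt{k/n}$. Then $\sum e_i^2\le d(U)^2$. Since $SU=0$, the left side of (26) equals
$$\sum_i(2-\lambda_i)|U_i|^2=k(2-\bar\lambda)+\sum_i(2-\lambda_i)\big(2\sqrt{k/n}\,e_i+e_i^2\big).$$
Bound the cross term by $Ck\varsigma^2+0.01\sum_i(\lambda_i+3)e_i^2$. By (24) and part 3, the whole expression is at most $\tilde O(k/\kappa)+0.85\,d(U)^2$. Comparing with (26), both $d(U)^2$ and $\operatorname{Tr}U^{\rm T}(2-W)U$ are $\tilde O(k/\kappa)$.

By rigidity, this trace is at least $ck(k/n)^{2/3}-o(1)$. Hence $k=\tilde O(\kappa)$ and $d(U)=\tilde O(1)$.

Finally, take $\delta=2n^{-1/2}\log n$. Then $0\preceq2+\delta-W\preceq6$ and $k\delta=o(1)$. So
$$\|(W-2)U\|_F^2\lesssim\operatorname{Tr}U^{\rm T}(2+\delta-W)U+o(1)=\tilde O(1).\qquad∎$$

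## Appendix B: Second Variation of the Density

We prove (16) and (17). Primes denote quantities after the move, and "linear" means linear in $\theta$.

We have $b_i'=b_i(1+\beta_i)$, where $\beta_i=\sum_\mu\theta_\mu\sigma_{i\mu}^2$ is linear and $|\beta_i|\le\max|\theta_\mu|$. Put
$$\mathcal E=\sum_\mu q_\mu\theta_\mu^2+\sum_iw_i\beta_i^2\le K\sum_\mu m_\mu\theta_\mu^2.$$
We show that the logarithm of each factor in (15) changes by a linear term plus $O(\mathcal E)$. The diagonal matrices
$$\delta_1=LL'^{-1}-1,\qquad\delta_2=L'^{-1}-L^{-1}$$
have entries $O(|\beta_i|)$, which are linear up to $O(\beta_i^2)$. We also use $\|N^{-1}\|\lesssim1$, $\|SD^{-1}\|\le2$ and $T\preceq2D$.

**The factors $\pi$, $\det L$ and $\det N$.** The first two have errors $O((\tau^{-2}+k)\sum\beta_i^2)$. For the third, $N'-N=U^{\rm T}\delta_2U$ has squared Frobenius norm $O(\sum\beta_i^2P_{ii})$. The resulting error is $O(n\sum\beta_i^2P_{ii})$.

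**The Gaussian factor.** The forms $S$ and $S'$ agree on $U^\perp$, and have kernels $L^{-1}U$ and $L'^{-1}U$. Therefore
$$S'=(1-\Theta U^{\rm T})^{\rm T}S(1-\Theta U^{\rm T}),\qquad\Theta=\delta_2UN'^{-1}.$$
We have $\|D\Theta\|_F^2\lesssim\mathcal E/n$, and hence $\|S'-S\|_F^2\lesssim\mathcal E/n$. Since $S_{\rm off}=-W$,
$$\|S'_{\rm off}\|_F^2-\|S_{\rm off}\|_F^2=4\operatorname{Tr}(\Xi^{\rm T}D\Theta)+O(\mathcal E/n).$$
Replacing $N'^{-1}$ by $N^{-1}$ in $\Theta$ costs at most
$$\|\Xi\|\,\|D\delta_2U\|_F\,\|N'^{-1}-N^{-1}\|_F\lesssim\mathcal E/n.$$
Replacing $\delta_2$ by its linear part then costs $O(\sum\beta_i^2|\Xi_i|D_i\sqrt{P_{ii}})=O(\mathcal E/n)$.

**The factor $J$.** In terms of $T$, the same move reads $T'=(1+M)^{\rm T}T(1+M)$, where
$$M=\delta_1G'=\delta_1G-\delta_1UN'^{-1}U^{\rm T}\delta_2G.$$
On $U^\perp\otimes\mathbb R^k$, define
$$\mathsf m=T^{1/2}MT^{-1/2}\otimes1,\qquad\mathsf h=1\otimes(1+\theta)^{-1/2},\qquad\mathsf B=\mathsf h(1+\mathsf m).$$
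By the second formula in (6),
$$J'/J=(\det\mathsf h)^{-2}\det(Q\mathsf B^{\rm T}\mathsf BQ),$$
where a compressed determinant is taken on the range of its projection.

Put $Q^\perp=1-Q$, $\alpha_1=\|\mathsf mQ\|_F$ and $\alpha_2=\|(\mathsf h-1)Q^\perp\|_F$. Then $\alpha_2^2\lesssim\sum q_\mu\theta_\mu^2\le\mathcal E$. The formula for $M$ and $T\preceq2D$ give
$$\alpha_1^2=\|T^{1/2}M\chi^{1/2}\|_F^2\lesssim\sum_iD_i\chi_i\beta_i^2\le\mathcal E.$$

Now $\|Q^\perp\mathsf BQ\|_F\lesssim\alpha_1+\alpha_2$. Moreover, $Q\mathsf BQ$ differs from $Q\mathsf hQ\cdot Q(1+\mathsf m)Q$ by an operator of trace norm at most $\alpha_1\alpha_2$. These compressions are close to the identity in operator norm, so
$$\log\det(Q\mathsf B^{\rm T}\mathsf BQ)=2\log\det(Q\mathsf hQ)+2\operatorname{Tr}Q\mathsf m+O(\mathcal E).$$
Jacobi's identity gives $\det(Q\mathsf hQ)=\det\mathsf h\cdot\det(Q^\perp\mathsf h^{-1}Q^\perp)$. The factors $\det\mathsf h$ cancel, and we obtain
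$$\log(J'/J)=\sum_\mu q_\mu\theta_\mu+2\operatorname{Tr}(\chi TM)+O(\mathcal E).$$

It remains to linearize $\operatorname{Tr}(\chi TM)$, for which we use $T\chi T\preceq kT$. The first term of $M$ contributes $\sum_i(\delta_1)_{ii}(G\chi T)_{ii}$, and
$$|(G\chi T)_{ii}|\le(k\chi_iT_{ii})^{1/2}\lesssim k+D_i\chi_i.$$
So this contribution is linear up to $O(\mathcal E)$. The second term of $M$ contributes at most a constant times
$$\|\chi^{1/2}T\delta_1U\|_F\,\|\delta_2G\chi^{1/2}\|_F\lesssim\Big(k\sum_iD_iP_{ii}\beta_i^2\Big)^{1/2}\Big(\sum_i\chi_i\beta_i^2\Big)^{1/2}\le\mathcal E.$$
This proves (16).

**Proof of (17).** Given $Z$, the matrix $R$ has density proportional to $e^{-n\|S_{\rm off}\|_F^2/4}J$ on the positive cone. Differentiate in the direction $(1-P)e_ie_i^{\rm T}(1-P)$, which lies in the cone. In this direction,
$$\partial S=zz^{\rm T},\qquad z=e_i-UN^{-1}U^{\rm T}L^{-1}e_i,\qquad\partial\log J=\chi_i/b_i,\qquad\partial D_i\ge0.$$
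Along each ray, the derivative of $D_i$ times the density integrates to a nonpositive boundary term. Hence
$$\mathbb E[D_i\chi_i/b_i\mid Z]\le\frac n2\,\mathbb E\big[D_i\,|z^{\rm T}Wz|\ \big|\ Z\big].$$
Since $W_{ii}=0$, we have $|z^{\rm T}Wz|\lesssim|(WU)_i|\sqrt{P_{ii}}+\|W\|P_{ii}$. This gives (17). ∎
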